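# Prediction Markets, Uninformed Groups, and a Factorial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a direct-revelation prediction market, agents report their information and are paid using a proper scoring rule. Conitzer's Shapley value information mechanism guarantees each of $n$ agents, in expectation given any signal, a $1/n$ share of the value that she adds to the final prediction. We show that two agents who know nothing can make money from this mechanism, and we determine what it costs to prevent this. We consider a binary event, a bounded continuous scoring rule, and ex-interim incentive compatible mechanisms whose payments are uniformly bounded and total at most the value of the information in expectation. If no uninformed group may have a positive expected profit, then the best share that can be guaranteed for all priors is exactly $1/n!$, even if the mechanism is tailored to the prior. We also find the exact answer for groups of any bounded size; for pairs, it is attained by a multiple of the Banzhaf value. For anonymous false-name-proof mechanisms that pay nothing for no information, the answer is $1/(2^{n-1}(n-1)!)$.

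## 1 Introduction

A *prediction market* pays agents to contribute what they know about a future event. In a market scoring rule [8], they contribute by moving a probability. Conitzer [4] studies markets in which they instead report the information itself, and the mechanism computes the probabilities. Each coalition's reports then determine a prediction, and scoring these predictions gives a cooperative game. His marginal, Shapley value, and pivotal information mechanisms all pay for marginal contributions in this game. They are incentive compatible, and an agent who knows nothing cannot expect to make money from them.

Two agents who know nothing can do better. Suppose that the first invents a connection between the event and some irrelevant fact known to the other participants, and that the second reports something that cancels this connection. The final prediction is unchanged. However, the second agent appears to have saved the market from a serious error, and her reward can exceed the first agent's penalty. One person with two accounts can play both roles.

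This is easy to prevent by scoring each report in isolation, but then nothing is paid for information that is useful only in combination with other information. We therefore ask how large a *share* of her contribution to the final prediction each agent can be promised, in expectation given her signal, if uninformed groups of at most $k$ agents must not profit. We fix a binary event and a bounded continuous scoring rule. We require ex-interim incentive compatibility, uniformly bounded payments, and an expected total payment no greater than the value of the information. We find the optimal guarantee over all priors for every $n$ and $k$, as well as for anonymous false-name-proof mechanisms that pay nothing for no information.

| Protection against | Optimal share |
|---|---|
| one uninformed agent | $1/n$ (the Shapley value attains this) |
| uninformed pairs | $1\big/\big(n\binom{n-1}{\lfloor (n-1)/2\rfloor}\big)$ |
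| uninformed groups of at most $k$ agents, for fixed $k\ge2$ | $\Theta(k^{-n}/\sqrt n)$ |
| all uninformed groups | $1/n!$ |
| false names | $1/(2^{n-1}(n-1)!)$ |

The factorial arises as follows. If a lie spoils the prediction of a coalition, then each of the $m$ agents outside it can claim to correct the lie. The liar must therefore lose $m$ times what each of them gains. Incentive compatibility turns this penalty for false claims into a reward for true ones, and that larger reward can in turn be claimed by the accomplices of a liar in a smaller coalition. Our main work is to prove this for *arbitrary* mechanisms, which may be tailored to the prior and need not refer to coalitions or scoring rules at all.

Manipulations involving several identities have been studied in auctions [15] and data markets [1, 2]. Han et al. [7] characterize the semivalues that resist replication in submodular games, and the neutrality of the Banzhaf value toward merging two players goes back to Lehrer [9]. Chun and Shachter [3] study collusion among forecasters facing proper scoring rules. Sim et al. [14] show that semivalues of a logarithmic score are incentive compatible when each source makes one submission. The closest quantitative result that we know is due to Mazorra and Della Penna [10]: the best false-name-proof way to divide a fixed reward among $n$ identical claimants gives each a fraction $2^{1-n}$. We use their halving argument in Section 6. In our setting, the loss is factorial even with a fixed set of agents, of whom only uninformed ones collude.

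Our lower bounds concern the worst case. They use priors in which some signals are very rare, and they use the fact that the share is promised for every signal.

## 2 Background

In this section, we review proper scoring rules, the state-based model of [4], and the associated cooperative game.

### 2.1 Proper scoring rules

Let $x=1$ if the event $E$ occurs, and $x=0$ otherwise. We fix a scoring rule $s(p,x)$ that is finite and continuous for $p\in[0,1]$. (This includes the quadratic rule $1-(x-p)^2$, but not the logarithmic rule.) The expected loss from predicting $p$ when the true probability is $q$ is
$$d(q,p)=q\,[s(q,1)-s(p,1)]+(1-q)\,[s(q,0)-s(p,0)].$$
We assume that $s$ is *proper*, that is, $d(q,p)>0$ for $p\ne q$.

The following identity expresses the gain from a correct update in terms of the losses from unwarranted ones. It is a form of the standard envelope argument for scoring rules [12].

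**Lemma 1** *For $p,q\in[0,1]$, let $u(r)=(q+rp)/(1+r)$. Then $\int_0^\infty d(p,u(r))\,dr=d(q,p)$.*

**Proof**: Let $g(u)=d(q,p)-d(q,u)$. Expected scores are affine in the true probability. Hence $g(u)-r\,d(p,u)$ is $1+r$ times the expected advantage of predicting $u$ rather than $p$ when the true probability is $u(r)$. It is therefore maximized at $u=u(r)$. Call the maximum $F(r)$.

As a maximum of affine functions with bounded slopes, $F$ is convex and Lipschitz, and $-d(p,u(r))$ is a subgradient at $r$. So $F(0)-F(L)=\int_0^L d(p,u(r))\,dr$. Finally, $F(0)=d(q,p)$, and $0\le F(L)\le g(u(L))$, which tends to $g(p)=0$ as $L\to\infty$. ∎

### 2.2 The state-based model

There is a set of agents $N=\{1,\dots,n\}$. A *model* consists of a finite set of states $S$, a full-support prior $P$, an event $E\subseteq S$, and a partition $\Theta_i$ of $S$ for each agent $i$. Her *signal* $\theta_i\in\Theta_i$ is the part containing the true state. We write $\theta_C$ for the signals of a coalition $C$.

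We will often specify a model by giving just the joint distribution $P$ of $(\theta_1,\dots,\theta_n,x)$, with arbitrary labels as signals. The states are then the points in its support.

Each agent reports a set $\hat S_i\subseteq S$; reporting $S$ conveys no information. A *mechanism* for the model is any collection of payment functions $t_i(\hat S_1,\dots,\hat S_n,x)$. Agents are risk neutral, so randomized payments can be replaced by their expectations. We write $U_i(\theta_i)$ for $i$'s expected payment given $\theta_i$ when all agents are truthful. The mechanism is (ex-interim) *incentive compatible* if, given $\theta_i$ and truthful reports by the others, no report gives $i$ an expected payment above $U_i(\theta_i)$.

### 2.3 Cooperative game theory

The reports give each coalition a prediction $\pi(C)=P(E\mid\bigcap_{j\in C}\hat S_j)$, with $\pi(\emptyset)=P(E)$. If the reports in $C$ have an empty intersection, we let $\pi(C)=1/2$. The coalition's value is
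$$v(C)=s(\pi(C),x)-s(P(E),x).$$
The *marginal* information mechanism pays agent $i$ the amount $v(\{1,\dots,i\})-v(\{1,\dots,i-1\})$. The *Shapley value* information mechanism averages this over all orders of the agents. The *pivotal* information mechanism pays $v(N)-v(N\setminus i)$.

For $i\in C$, the expected marginal contribution of $i$ to $C$ under truthful reporting is
$$\Delta^P_{i,C}(\theta_i)=\mathbb E[v(C)-v(C\setminus i)\mid\theta_i]=\mathbb E[d(\pi(C),\pi(C\setminus i))\mid\theta_i]\ge0. \tag{1}$$
The second equality follows by conditioning on $\theta_C$.

To construct examples, we will use threshold secret sharing [13]. For any $1\le\ell\le n$, a random bit can be encoded into $n$ finite random signals so that any $\ell$ of them determine the bit, while any fewer are jointly independent of it.

## 3 Uninformed groups

We now state what we require of a mechanism, beyond incentive compatibility.

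**Definition 1** *A mechanism is* within budget *if $\mathbb E[\sum_i t_i]\le\mathbb E[v(N)]$ under truthful reporting. It gives* share $\alpha$ *if $U_i(\theta_i)\ge\alpha\,\Delta^P_{i,N}(\theta_i)$ for every agent $i$ and signal $\theta_i$.*

That is, each agent can expect at least $\alpha$ times her pivotal payment. The Shapley value information mechanism is within budget. By (1), it gives share $1/n$, because each agent comes last in a fraction $1/n$ of the orders.

**Definition 2** *A mechanism is* $k$-blind-proof *if the following holds for every group $K$ of at most $k$ agents and every fixed choice of their reports: when the other agents are truthful, the expectation of $\sum_{i\in K}t_i$ under the prior is at most $0$.*

We can think of the members of $K$ as agents who never took the trouble to obtain their signals. The definition extends to groups the principle, from [4], that an agent should not be paid for no information. All three mechanisms above violate it for $k=2$.

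**Example 1** *Use the quadratic rule, and let $n=2\ell+1\ge3$. Let $x,y,z$ be independent bits, where $x$ and $y$ are uniform and $P(z=1)=\eta$. Agents $2,\dots,n-1$ hold shares of the irrelevant bit $y$, with threshold $\ell$. Agents $1$ and $n$ know nothing. Agent $1$ reports "$z=1$ or $x=y$," and agent $n$ reports "$z=1$."*

*Every coalition predicts $1/2$, unless it contains agent $1$ and at least $\ell$ shareholders but not agent $n$. Such a coalition assigns probability $1/(1+\eta)$ to $x=y$. Its expected value is $-\lambda$, where $\lambda=(1/(1+\eta)-1/2)^2$.*

*Under the marginal and pivotal mechanisms, the pair's expected payment is $\lambda$. Under the Shapley value mechanism, summing over the number $b$ of shareholders in these coalitions, it is*
$$\lambda\sum_{b=\ell}^{n-2}\frac{(b+1)-(n-1-b)}{n(n-1)}=\lambda\,\frac{n-1}{4n}.$$

As $\eta\to0$, we have $\lambda\to1/4$, which is the value of knowing the outcome with certainty. Thus, even in a large market, the Shapley value mechanism pays the pair about a quarter of the value of perfect information.

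## 4 Blind-proof mechanisms

We can protect against such groups by putting more weight on small coalitions. Up to scaling, the following mechanisms are the semivalues [6] of the game $v$.

**Definition 3** *Given $w_0,\dots,w_{n-1}\ge0$, the* weighted information mechanism *pays agent $i$*
$$t_i=\sum_{C\ni i}w_{n-|C|}\,[v(C)-v(C\setminus i)].$$

The index of a weight is the number of agents *outside* the coalition.

**Lemma 2** *Suppose that $w_m\ge\min(m,k-1)\,w_{m-1}$ for $1\le m\le n-1$. Consider a group $K$ of at most $k$ agents who know only that the state lies in a nonempty set $A$. If the others are truthful, then the group maximizes its expected total payment, given $A$, by having every member report $A$.*

**Proof**: The group's total payment is a linear combination of the values $v(C)$, and the group cannot affect those with $C\cap K=\emptyset$. If $C$ meets $K$ and $m=n-|C|$, then the coefficient of $v(C)$ is
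$$|C\cap K|\,w_m-|K\setminus C|\,w_{m-1},$$
where the second term is absent for $m=0$. This is nonnegative, because $|K\setminus C|\le\min(m,k-1)$.

Once the group's reports are fixed, $\pi(C)$ is a function of $\theta_{C\setminus K}$. Because $s$ is proper, $\mathbb E[v(C)\mid A]$ is largest when $\pi(C)=P(E\mid A,\theta_{C\setminus K})$. If every member reports $A$, this holds simultaneously for all $C$ that meet $K$. ∎

The lemma suggests the following constants:
$$c_0=1,\qquad c_m=\min(m,k-1)\,c_{m-1},\qquad T(n,k)=n\max_{0\le m\le n-1}\binom{n-1}{m}c_m .$$

**Theorem 1** *In every model, the weighted information mechanism with $w_m=c_m/T(n,k)$ is incentive compatible, $k$-blind-proof, and within budget, and it gives share $1/T(n,k)$. Its payments are at most $\max s-\min s$ in absolute value.*

**Proof**: Lemma 2 with $K=\{i\}$ and $A=\theta_i$ gives incentive compatibility. With $A=S$, it shows that an uninformed group does best by reporting $S$, in which case all its members receive $0$. The share follows from (1), because $w_0=1/T(n,k)$.

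There are $n\binom{n-1}{m}$ pairs $(i,C)$ with $i\in C$ and $|C|=n-m$. Let $b_m\ge0$ be the average of $\mathbb E[v(C)-v(C\setminus i)]$ over these pairs, under truthful reporting. This is the average expected value of a coalition of size $n-m$, minus that of a coalition of size $n-m-1$. Hence $\sum_m b_m=\mathbb E[v(N)]$. The expected total payment is
$$\sum_m n\binom{n-1}{m}w_m b_m\le\sum_m b_m,$$
so the mechanism is within budget. Finally, each agent's weights sum to $\sum_m\binom{n-1}{m}w_m\le1$, which bounds her payment. ∎

For $k=1$, we have $T(n,1)=n$. For $k=2$, all the $c_m$ equal $1$, so the mechanism is a multiple of the Banzhaf value. For $k=n$, we have $c_m=m!$ and $T(n,n)=n!$. For fixed $k\ge2$, we have $c_m=\Theta((k-1)^m)$, and Stirling's formula gives $T(n,k)=\Theta(k^n\sqrt n)$.

## 5 A matching lower bound

One might hope to improve on Theorem 1 by using nonlinear payments, or by exploiting the correlations in a particular prior. We now show that this does not help in the worst case.

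### 5.1 Forced weights

Fix $n$, $k$, $\alpha>0$, and an arbitrarily large number $B$. We call a mechanism *admissible* if it is incentive compatible and $k$-blind-proof, gives share $\alpha$, and has all its payments in $[-B,B]$. (The last condition limits side bets in the style of Crémer and McLean [5].) We do not impose the budget yet.

A model $P'$ is a *$\delta$-extension* of $P$ if every agent keeps all her signal labels, possibly gaining new ones, and $\|P'-P\|_1\le\delta$ as distributions of $(\theta_1,\dots,\theta_n,x)$.

**Definition 4** *A system of weights $w_{i,C}\ge0$, for $i\in C\subseteq N$, is* forced *if the following holds. For every model $P$ and every $\delta>0$, there is a $\delta$-extension in which every admissible mechanism satisfies*
$$U_i(\theta_i)\ \ge\ \sum_{C\ni i}w_{i,C}\,\Delta^P_{i,C}(\theta_i)-\delta$$
*for every agent $i$ and every signal $\theta_i$ of the original model.*

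By the definition of share, the system with $w_{i,N}=\alpha$ and all other weights $0$ is forced. By (1), a forced system remains forced if some of its weights are decreased.

### 5.2 Passing weights from accomplices to a liar

The next lemma is the main step. In it, $i$ plays the liar and $J$ is her set of accomplices.

**Lemma 3** *Let $w$ be forced, let $i\in N$, and let $J\subseteq N\setminus i$ with $1\le|J|\le k-1$. Define*
$$w'_{i,C}=\sum_{j\in J}w_{j,C\cup j}\quad\text{for all }C\ni i\text{ with }C\cap J=\emptyset,$$
*and let $w'$ agree with $w$ on all other pairs. Then $w'$ is forced.*

**Proof**: Fix $P$ and $\delta$, and let $H=N\setminus(J\cup i)$. The construction uses a grid $G=\{h,2h,\dots,L\}$ and a small $\eta>0$, which we choose at the end. We write $o(1)$ for quantities that tend to $0$ as $\eta\to0$ with the grid fixed, uniformly over admissible mechanisms.

*Adding signals.* For each signal $a$ of agent $i$, we give her new signals $(a,\rho)$ for $\rho\in G$, and we give each agent in $J$ a new signal $*_a$. We define two distributions of $(\theta_{-i},x)$:

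- $Q_a$ is the conditional distribution under $P$ given $\theta_i=a$.
- Under $Z_a$, every agent in $J$ has signal $*_a$, and $(\theta_H,x)$ has its unconditional distribution under $P$.

Let $P_1$ be the normalization of
$$P+\eta\sum_a\sum_{\rho\in G}\mathbf 1_{(a,\rho)}\otimes\big(Z_a+Q_a/\rho\big),$$
where $\mathbf 1_{(a,\rho)}$ is the point mass on $\theta_i=(a,\rho)$. Informally, $(a,\rho)$ is a version of $a$ that is spurious with odds $\rho$, and $*_a$ reveals that it is spurious. We identify $a$ with $(a,0)$. Under $P_1$, the following hold exactly.

(a) For $\rho\in G\cup\{0\}$, given $\theta_i=(a,\rho)$, the distribution of $(\theta_{-i},x)$ is $(Q_a+\rho Z_a)/(1+\rho)$.

(b) For $j\in J$, given $\theta_j=*_a$, we have $\theta_i=(a,\rho)$ with $\rho$ uniform on $G$. Independently of $\rho$, the pair $(\theta_{-i},x)$ has distribution $Z_a$.

*Using the hypothesis.* We apply Definition 4 to $w$ and $P_1$, with a tolerance $\delta_1\le\eta$, and obtain a model $P'$. We will show that $P'$ is the required extension of $P$.

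Let $t$ be admissible for $P'$. We only consider reports that are signals, with labels from $P_1$. Given any such signal, an expected payment differs between $P'$ and $P_1$ by at most $2B\delta_1/\mu$, where $\mu>0$ is the smallest probability of a signal under $P_1$. From now on we compute all expectations, including $U$, under $P_1$. We take $\delta_1$ so small that this changes each $U_l(\theta_l)$ by at most $\eta$, that the incentive and blind-proofness inequalities hold up to $\eta$, and that
$$U_l(\theta_l)\ge\sum_{C\ni l}w_{l,C}\,\Delta^{P_1}_{l,C}(\theta_l)-\eta \tag{2}$$
for every agent $l$ and every signal of $P_1$. In particular, (2) applies to the new signals.

*Chaining the incentive constraints.* Fix $a$, and write $Q=Q_a$ and $Z=Z_a$. For a measure $M$ on $(\theta_{-i},x)$, let $t_l(\rho;M)$ be the integral of agent $l$'s payment against $M$ when $i$ reports $(a,\rho)$ and the others report $\theta_{-i}$. Define
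$$W(\rho)=t_i(\rho;Q+\rho Z)=(1+\rho)\,U_i(a,\rho),$$
where the second equality is (a). An agent with signal $(a,\rho-h)$ could report $(a,\rho)$. So for $\rho\in G$,
$$W(\rho-h)\ \ge\ t_i(\rho;Q+(\rho-h)Z)-o(1)\ =\ W(\rho)-h\,t_i(\rho;Z)-o(1).$$

The group $J\cup i$ has at most $k$ members, and it could blindly report $(a,\rho)$ for $i$ and $*_a$ for everyone in $J$. The distribution of $(\theta_H,x)$ under $P_1$ is within $o(1)$ of its distribution under $Z$. Because payments are bounded, blind-proofness gives
$$-t_i(\rho;Z)\ \ge\ \sum_{j\in J}t_j(\rho;Z)-o(1).$$

We combine these two inequalities and sum over the grid, as in the usual derivation of information rents [11]. By (b), we have $h\sum_{\rho\in G}t_j(\rho;Z)=L\,U_j(*_a)$. Therefore
$$U_i(a)=W(0)\ \ge\ W(L)+\sum_{j\in J}L\,U_j(*_a)-o(1). \tag{3}$$
We now bound the terms on the right using (2). In doing so we may discard any coalition or signal profile, since $d\ge0$.

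*Coalitions that meet $J$.* Let $C\ni i$ meet $J$, and let $D=C\setminus i$. A profile $\theta_D$ with $Q(\theta_D)>0$ includes an original signal of a member of $J$, so $Z(\theta_D)=0$. By (a), given $(a,L)$ this profile has probability $Q(\theta_D)/(1+L)$, and it yields $\pi(C)=P(E\mid a,\theta_D)$. Also, $\pi(D)=P_1(E\mid\theta_D)$ tends to $P(E\mid\theta_D)$ as $\eta\to0$. Hence (1), (2), and the continuity of $d$ give
$$W(L)\ \ge\sum_{C\ni i,\ C\cap J\ne\emptyset}w_{i,C}\,\Delta^P_{i,C}(a)-o(1). \tag{4}$$

*Coalitions that avoid $J$.* For each $j\in J$, (2) gives
$$L\,U_j(*_a)\ \ge\sum_{C\ni i,\ C\cap J=\emptyset}w_{j,C\cup j}\;L\,\Delta^{P_1}_{j,C\cup j}(*_a)-o(1). \tag{5}$$
Fix such a $C$, and let $D=C\setminus i\subseteq H$. Suppose that the signals of $i$, $j$, and $D$ are $(a,\rho)$, $*_a$, and $\theta_D$. By (b), $\pi(C\cup j)$ equals $p=P(E\mid\theta_D)$. If $Q(\theta_D)=0$, then $\pi(C)=p$ as well. Otherwise, let $q=P(E\mid a,\theta_D)$, and let $u$ be as in Lemma 1. By (a),
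$$\pi(C)=\frac{Q(\theta_D)\,q+\rho P(\theta_D)\,p}{Q(\theta_D)+\rho P(\theta_D)}=u\!\left(\frac{\rho P(\theta_D)}{Q(\theta_D)}\right).$$
Consequently,
$$L\,\Delta^{P_1}_{j,C\cup j}(*_a)=\sum_{\theta_D:\,Q(\theta_D)>0}P(\theta_D)\;h\sum_{\rho\in G}d\!\left(p,\,u\!\left(\frac{\rho P(\theta_D)}{Q(\theta_D)}\right)\right). \tag{6}$$
This does not depend on $\eta$, and the inner sums are Riemann sums of continuous functions. Substitute $r=\rho P(\theta_D)/Q(\theta_D)$ and apply Lemma 1. Taking $L$ large and then $h$ small makes (6) arbitrarily close to
$$\sum_{\theta_D:\,Q(\theta_D)>0}Q(\theta_D)\,d(q,p)=\Delta^P_{i,C}(a).$$

*Choosing the parameters.* There are finitely many pairs $(a,C)$. So we can fix one grid for which (3)–(6) imply, for every $a$,
$$U_i(a)\ \ge\ \sum_{C\ni i}w'_{i,C}\,\Delta^P_{i,C}(a)-\delta/2-o(1).$$
For the other agents, the weights have not changed. The corresponding bound follows from (2), because $\Delta^{P_1}_{l,C}(\theta_l)\to\Delta^P_{l,C}(\theta_l)$ for every original signal. Returning to expectations under $P'$ costs at most $\eta$, and $\|P'-P\|_1=o(1)$. Taking $\eta$ small enough completes the proof. ∎

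### 5.3 The optimal share

By applying Lemma 3 repeatedly, we recover all the weights of Section 4.

**Theorem 2** *The weights $w_{i,C}=\alpha\,c_{n-|C|}$ are forced.*

**Proof**: For $k=1$, this is the system that we started with, so let $k\ge2$. We process the pairs $(i,C)$ in order of decreasing $|C|$. We maintain that the system with weight $\alpha c_{n-|C|}$ on processed pairs, and $0$ elsewhere, is forced. This is true once the pairs $(i,N)$ have been processed.

To process $(i,C)$ with $m=n-|C|\ge1$, choose $J\subseteq N\setminus C$ of size $\min(m,k-1)$ and apply Lemma 3. The new weight of $(i,C)$ is $|J|\,\alpha c_{m-1}=\alpha c_m$.

The lemma may also overwrite the weight of a previously processed pair $(i,C')$. In that case $J\subseteq N\setminus C'$, so $m'=n-|C'|$ satisfies $|J|\le m'\le m$. It follows that $\min(m',k-1)=|J|$. The new weight is thus $|J|\,\alpha c_{m'-1}=\alpha c_{m'}$, the same as before. Finally, we reset the weights of unprocessed pairs to $0$. ∎

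Theorem 2 has a particularly simple consequence for mechanisms whose payments are a fixed continuous function of $(\pi,x)$, as in [4]. For these, the expected payment to an original signal in a $\delta$-extension converges to its value in the original model as $\delta\to0$. So if such a mechanism is admissible in all models, then it pays *every* signal in *every* model at least as much in expectation as the weighted mechanism with $w_m=\alpha c_m$.

We now add the budget.

**Theorem 3** *For every $\alpha>1/T(n,k)$ and every $B$, there is an $n$-agent model in which no incentive compatible, $k$-blind-proof mechanism with payments in $[-B,B]$ both gives share $\alpha$ and is within budget.*

**Proof**: Let $m$ attain the maximum in the definition of $T(n,k)$. Let $P$ be the model in which $x$ is uniform and the agents hold shares of $x$ with threshold $n-m$. Then $\pi(C)=x$ if $|C|\ge n-m$, and $\pi(C)=1/2$ otherwise. The value of the information is $V=\mathbb E[d(x,1/2)]>0$. Each of the $n\binom{n-1}{m}$ pairs $(i,C)$ with $|C|=n-m$ has $\mathbb E[\Delta^P_{i,C}(\theta_i)]=V$.

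Take the $\delta$-extension given by Theorem 2. The new signals have probability at most $\delta$, and payments are bounded. Hence every admissible mechanism has an expected total payment of at least
$$\alpha\,n\binom{n-1}{m}c_mV-O(\delta)=\alpha\,T(n,k)\,V-O(\delta).$$

On the other hand, for every $C$, the quantity $\mathbb E[s(\pi(C),x)]$ is the maximum expected score over all predictions that are functions of $\theta_C$. Since $s$ is bounded, it changes by $O(\delta)$ in a $\delta$-extension. So the budget is $V+O(\delta)$, which is exceeded when $\delta$ is small. ∎

Together, Theorems 1 and 3 show that the optimal share is exactly $1/T(n,k)$.

## 6 False names

So far the set of participants has been fixed. In an open market, an informed agent may also gain by reporting under several names. An *anonymous* mechanism specifies payments for every $(S,P,E)$ and every finite list of reports, in such a way that permuting the reports permutes the payments.

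**Definition 5** *An anonymous mechanism is* false-name-proof *if, in every model and given any signal, an agent cannot increase her expected total payment by replacing her truthful report with a nonempty list of reports, when the others are truthful.*

**Theorem 4** *Consider anonymous false-name-proof mechanisms that have uniformly bounded payments, pay $0$ for the report $S$, and are within budget in every model. If such a mechanism gives share $\alpha_n$ in all $n$-agent models, then*
$$\alpha_n\le\frac1{2^{n-1}(n-1)!}.$$
*There is one such mechanism that attains this bound for all $n$.*

**Proof**: We first give the mechanism. When there are $n$ reports, it is the weighted information mechanism with
$$w^n_m=\frac{m!}{2^{n-1}(n-1)!}.$$
This is the mechanism of Theorem 1 for $k=n$, multiplied by $n/2^{n-1}\le1$, so only false-name-proofness needs to be checked.

Suppose that agent $i$ uses $r$ names, alongside $n-1$ truthful agents. By Lemma 2, she does best by reporting her signal under all of them. Then each name has a nonzero marginal contribution only when her other names are absent. So, for $|C|=n-m$, the coefficient of $\Delta^P_{i,C}(\theta_i)\ge0$ in her expected payment becomes
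$$r\,w^{n+r-1}_{m+r-1}=w^n_m\cdot\frac r{2^{r-1}}\prod_{l=1}^{r-1}\frac{m+l}{n-1+l}\ \le\ w^n_m .$$
She therefore does not gain.

Conversely, consider a mechanism as in the statement, with $\alpha_n>0$. It is incentive compatible. It is also $n$-blind-proof in every $n$-agent model: the reports of an uninformed group could all be submitted by a single agent whose signal is always $S$, and her truthful payment is $0$. So Theorem 2 applies with $k=n$.

Let $P$ be the model in which $x$ is uniform and every agent observes $x$, and let $V=\mathbb E[d(x,1/2)]$. Take the $\delta$-extension given by Theorem 2. For $i\in C\subseteq N$, let $Y(C,i)$ be $i$'s unconditional expected payment under truthful reporting when we keep this extension's states, prior, and signals, but only the agents in $C$ participate. Theorem 2 gives singletons the weight $\alpha_n(n-1)!$, and the budget applies to a lone agent. Hence
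$$Y(N,i)\ge\alpha_n(n-1)!\,V-O(\delta),\qquad Y(\{i\},i)\le V+O(\delta).$$

We connect these bounds with the halving argument of [10]. Let $i\in C$ and $j\notin C$. Whenever $i$ has one of her two original signals, she can use a second name to report the signal of $j$ that has the same label. Except with probability at most $\delta$, this produces the truthful reports of $C\cup j$. False-name-proofness thus gives
$$Y(C,i)\ge Y(C\cup j,i)+Y(C\cup j,j)-O(\delta).$$
Let $\bar Y_r$ be the average of $Y(C,i)$ over $|C|=r$ and $i\in C$. Averaging the last inequality gives $\bar Y_r\ge2\bar Y_{r+1}-O(\delta)$. Therefore
$$V\ge2^{n-1}\alpha_n(n-1)!\,V-O(\delta),$$
and we let $\delta\to0$. ∎

## 7 Future research

Our results indicate which requirements a practical design would have to relax. One could let uninformed groups earn a small positive amount, or promise the share only on average over signals. Our lower bound gives no quantitative tradeoff for either relaxation. One could also restrict the prior, since our construction depends on signals that discredit other signals. It would be interesting to know which natural classes of priors allow a share that is inverse polynomial in $n$.
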